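# PROJECTED REFLECTED GRADIENT METHODS FOR VARIATIONAL INEQUALITIES WITH MERELY CONTINUOUS MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maingé's viscosity version of the projected reflected gradient method uses one projection per iteration, line search included, and converges strongly for Lipschitz continuous monotone mappings. We study it without the Lipschitz condition. Keeping the line search unchanged and choosing the viscosity weights by a residual test, we prove strong convergence for every solvable variational inequality whose mapping is monotone and continuous on a Hilbert space. No uniform continuity or growth condition is needed. The line-search parameters must satisfy an explicit non-resonance condition, which always holds for the standard reflection. Without viscosity, this condition is necessary and sufficient for weak convergence on the class of monotone mappings that are uniformly continuous on bounded sets. Uniformity cannot be dropped: in infinite dimension, there are $C^\infty$ monotone mappings for which no weak cluster point of the standard reflected method is a solution. The same holds for the Armijo versions of the extragradient method, Tseng's method and the hyperplane projection method. Finally, with any prescribed nonincreasing viscosity weights, convergence to a solution can fail in $\mathbb R^4$ under every concave modulus of continuity weaker than the Lipschitz one.

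**Key Words and Phrases:** Variational inequality, continuous monotone mapping, reflected gradient method, line search, viscosity method, strong convergence, counterexample.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 47J25, 65K15.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. We are concerned with the problem

$$\text{find } u\in C \text{ such that } \langle Au,x-u\rangle\ge 0\quad\forall x\in C, \tag{1.1}$$

where $A:H\to H$ satisfies

$$\langle Ax-Ay,x-y\rangle\ge0\quad\forall x,y\in H, \tag{1.2a}$$

$$A \text{ is continuous for the norm topology.} \tag{1.2b}$$

The solution set $S$ of (1.1) is always supposed to be nonempty.

Two lines of work have grown out of Korpelevich's extragradient method [12]. The first one removes the need for a Lipschitz constant by means of a line search; see Khobotov [10], Iusem and Svaiter [9], Solodov and Svaiter [21] and Tseng [22]. These methods require either a projection for each trial step or two projections per iteration. Those of [9, 21, 22] handle continuous mappings in finite dimension. In infinite dimension their analysis relies on a uniform continuity hypothesis (see [3, 8, 22]), which is a real restriction, since a continuous monotone mapping need not even be bounded on bounded sets. Iterative regularization [1] needs only one projection per iteration, but it uses prescribed vanishing step-sizes and a growth condition on $A$.

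The second line of work reduces the cost of an iteration. Malitsky [15] introduced the projected reflected gradient method

$$x_{n+1}=P_C\big(x_n-\lambda A(2x_n-x_{n-1})\big). \tag{1.3}$$

Maingé and Gobinddass [14] and Malitsky [16] equipped it with line searches whose trial points lie on the line through $x_{n-1}$ and $x_n$, so that trials cost no projection. Maingé [13] added a viscosity term and obtained strong convergence to a selected solution. All these results assume global or local Lipschitz continuity, as do the adaptive methods of [17, 20]. For the related forward-reflected-backward method [18], whose line search evaluates a resolvent at each trial, Muñoz García and Roldán [19] recently showed that the search may fail to terminate when the mapping is merely continuous, and they proposed a modified search for that case.

We ask whether the projection-free line search of [13, 14] can deal with the whole class (1.2). The answer has four parts.

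- If the viscosity weights are chosen by a residual test, the method converges strongly under (1.2) alone, provided that two parameters of the line search are non-resonant (Theorem 2.1).
- Without viscosity, and under the same proviso, it converges weakly when $A$ is uniformly continuous on bounded sets. The proviso is necessary (Theorem 2.2).
- Without viscosity and without uniform continuity, weak convergence can fail for the standard reflection, even if $A$ is of class $C^\infty$. The construction also applies to the Armijo methods of [9, 21, 22] (Theorem 2.3).
- With nonincreasing viscosity weights prescribed in advance, the Lipschitz condition in [13] cannot be replaced by any weaker concave modulus of continuity (Theorem 2.4).

Thus, for merely continuous mappings, regularization does more than turn weak convergence into strong convergence: without it the iterates may not converge at all. To our knowledge, Theorem 2.3 is also the first proof that the uniform continuity hypothesis for the classical Armijo methods cannot be replaced by continuity.

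The difficulty in the positive results is that the step-sizes need not be bounded away from zero. In the classical methods, the rejection of a short step shows that the residual is small. In the reflected method it does not, because the trial point is compared with the previous reflected point, and these two points can be close far from $S$. We show instead that, apart from a resonance, repeated rejections force changes of the discrete velocity. Such changes dissipate speed, so they are too rare to offset the geometric growth of the step-sizes.

## 2. The algorithm and its convergence results

### 2.1. The method and its line search

Let $Q:C\to C$ be a contraction of modulus $\rho\in[0,1)$ and put $F=I-Q$. The solution to be selected is the unique fixed point $x_*$ of $P_S\circ Q$, that is,

$$x_*\in S,\qquad \langle Fx_*,x-x_*\rangle\ge0\quad\forall x\in S. \tag{2.1}$$

Fix $\delta\in(0,1]$, $\gamma,\sigma\in(0,1)$ and $\bar\nu>0$, and set

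$$\kappa=\sigma\delta(\sqrt2-1),\qquad \psi(h)=\sqrt{\delta+h}\quad(h\ge0).$$

The value $\delta=1$ corresponds to the standard reflection in (1.3).

**Algorithm 2.1.**

(**Step 0**) Choose $x_{-1},x_0\in C$, $y_{-1}\in H$ and $\lambda_{-2},\lambda_{-1}\in(0,\bar\nu]$. For $n\ge0$, repeat Steps 1 and 2.

(**Step 1**) Put $h_{n-1}=\lambda_{n-1}/\lambda_{n-2}$ and

$$y_n(t)=x_n+\frac{t}{\delta\lambda_{n-1}}(x_n-x_{n-1}).$$

Try $t=\gamma^i\psi(h_{n-1})\lambda_{n-1}$ for $i=0,1,\dots$, until

$$t\le\bar\nu, \tag{2.2a}$$

$$t\,|Ay_n(t)-Ay_{n-1}|\le\kappa\,|y_n(t)-y_{n-1}|. \tag{2.2b}$$

Call the accepted value $\lambda_n$ and put $y_n=y_n(\lambda_n)$.

(**Step 2**) With a weight $\alpha_n\in[0,1]$, compute

$$x_{n+1}=P_C\big(\alpha_nQx_n+(1-\alpha_n)x_n-\lambda_nAy_n\big). \tag{2.3}$$

This is the algorithm of [13], and Step 1 is its procedure PRGS. We say that $n$ is a *backtracking index* if the first trial at iteration $n$ is rejected.

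In [13] the weights are prescribed. We propose to choose them as follows.

**Rule (V).** Take $0<\varepsilon_0\le\bar\varepsilon:=\delta(1-\sigma)(1-\rho)/(12\bar\nu)$. At iteration $n$ use $\alpha_n=\varepsilon_n\lambda_n$. Then compute

$$R_n=\frac{|x_{n+1}-x_n|}{\lambda_n}+(1+|Ay_n|)\,|x_{n+1}-y_n|, \tag{2.4}$$

and put $\varepsilon_{n+1}=\varepsilon_n/2$ if $R_n\le\varepsilon_n^2$, and $\varepsilon_{n+1}=\varepsilon_n$ otherwise.

**Remark 2.1.** Rule (V) needs no additional projection or evaluation of $A$. Reducing a regularization parameter once a residual is small is a classical device of inexact Tikhonov methods (see [7, Chapter 12]). The main issue here is to prove that the test is met infinitely often.

### 2.2. Main convergence results

Denote by $\psi^j$ the $j$-th iterate of $\psi$.

**Definition 2.1.** The pair $(\delta,\gamma)$ is *non-resonant* if

$$\psi^j\big(\gamma(1-\delta)\big)\ne1-\delta\quad\text{for all } j\ge1. \tag{2.5}$$

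**Remark 2.2.** If $\delta\ge(3-\sqrt5)/2\approx0.382$, then $\sqrt\delta\ge1-\delta$ and (2.5) holds for every $\gamma$. For each smaller $\delta$, only finitely many $\gamma$ are excluded. Indeed, each $j$ excludes at most one value, and $\psi^j(0)$ tends to the fixed point $(1+\sqrt{1+4\delta})/2>1$ of $\psi$.

**Theorem 2.1.** *Assume (1.2), $S\ne\emptyset$ and (2.5). Then Algorithm 2.1 with Rule (V) is well defined and, for all initial data, $(x_n)$ converges strongly to the solution $x_*$ of (2.1).*

**Theorem 2.2.** *Consider Algorithm 2.1 with $\alpha_n\equiv0$.*

*(i) Assume (1.2), $S\neq\emptyset$ and (2.5). If $A$ is uniformly continuous on bounded sets, which is automatic when $\dim H<\infty$, then $(x_n)$ converges weakly to a point of $S$.*

*(ii) If (2.5) fails, there are a continuous monotone mapping on $H=C=\mathbb R$, with $S=\{0\}$, and initial data for which $(x_n)$ converges to a nonzero limit.*

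These two theorems are proved in Section 5.

### 2.3. Limits of the existing methods

For $C=H$, consider the following three methods.

**(M1)** Algorithm 2.1 with $\delta=1$ and $\alpha_n\equiv0$.

**(M2)** Put $y_n(t)=x_n-tAx_n$. Let $\lambda_n$ be the first of the values $t=\bar\nu\gamma^i$, $i\ge0$, such that $t|Ay_n(t)-Ax_n|\le\sigma|y_n(t)-x_n|$. Put $y_n=y_n(\lambda_n)$ and $x_{n+1}=x_n-\lambda_nAy_n$.

**(M3)** Use the trials of (M2) with the test $\langle Ay_n(t),Ax_n\rangle\ge\sigma|Ax_n|^2$, and put

$$x_{n+1}=x_n-\frac{\langle Ay_n,x_n-y_n\rangle}{|Ay_n|^2}\,Ay_n .$$

In the absence of constraints, both the Armijo extragradient method and Tseng's method [22] reduce to (M2). The hyperplane projection methods of [9, 21] reduce to (M3).

**Theorem 2.3.** *Let $H$ be infinite-dimensional, let $C=H$, and fix $\gamma,\sigma\in(0,1)$ and $\bar\nu>0$. For each of (M1), (M2), (M3), there are a monotone mapping $A:H\to H$ of class $C^\infty$, with $S=\{0\}$, and initial data such that $(x_n)$ is bounded and its weak cluster points form a circle of positive radius centered at $0$.*

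The last result explains why the weights in Theorem 2.1 depend on the iterates. It applies, for instance, to $\alpha_n=1/(n+1)$, which satisfies all the conditions of [13].

**Theorem 2.4.** *Fix $\delta,\gamma,\sigma,\bar\nu$ as in Section 2.1 and a nonincreasing sequence $(\alpha_n)\subset(0,1]$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. Then there are a compact convex set $C\subset\mathbb R^4$, a constant mapping $Q:C\to C$, a monotone mapping $A$ with*

$$|Ax-Ay|\le\omega(|x-y|)\quad\forall x,y\in\mathbb R^4,$$

*and initial data for which Algorithm 2.1 converges to a point outside the nonempty set $S$.*

These two theorems are proved in Section 6.

## 3. Estimates and preliminaries

### 3.1. Preliminaries

We use three classical facts; see [11, Chapter III] for the first two and [2] for the third.

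**(F1)** (Minty) If $B:C\to H$ is monotone and continuous, then $u\in C$ solves the variational inequality for $B$ on $C$ if and only if $\langle Bx,u-x\rangle\le0$ for all $x\in C$. In particular, $S$ is closed and convex.

**(F2)** This variational inequality has a solution if $C$ is bounded. It has exactly one solution if $B$ is strongly monotone.

**(F3)** (Opial) If $|x_n-z|$ converges for every $z\in S$ and all weak cluster points of $(x_n)$ belong to $S$, then $(x_n)$ converges weakly to a point of $S$.

The mapping $F$ is $2$-Lipschitz continuous and $(1-\rho)$-strongly monotone. We write

$$\dot x_n=x_n-x_{n-1},\quad v_n=\frac{\dot x_n}{\lambda_{n-1}},\quad \theta_n=\frac{h_n}{\delta},\quad p_n=|y_n-x_n|,\quad r_n=|x_n-y_{n-1}|.$$

Thus $y_n=x_n+\theta_n\dot x_n$ and $|\dot x_{n+1}|\le p_n+r_{n+1}$. Since $y_n(t)=x_n+(t/\delta)v_n$, we have, for $n\ge1$ and $h>0$,

$$y_n(h\lambda_{n-1})-y_{n-1}=\frac{\lambda_{n-1}}{\delta}\big((\delta+h)v_n-v_{n-1}\big). \tag{3.1}$$

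**Lemma 3.1.** *Let $A$ be continuous and put $\bar h=\max\{2,h_{-1}\}$.*

*(a) The line search terminates at every iteration.*

*(b) For $n\geq0$ we have $\sqrt\delta\le\psi(h_{n-1})\le\bar h$, $h_n\le\bar h$ and $\lambda_{n+1}\theta_{n+1}\le\lambda_n(1+\theta_n)$.*

*(c) There are $c_0\in(0,1]$ and $\ell>1$, depending only on $\delta$, such that $\lambda_{m+j}\ge c_0\ell^j\lambda_m$ whenever none of $m+1,\dots,m+j$ is a backtracking index.*

*Proof.* (a) If $x_n\ne y_{n-1}$, the left side of (2.2b) tends to $0$ as $t\downarrow0$, while the right side has a positive limit. If $x_n=y_{n-1}$, the test reads

$$|A(x_n+(t/\delta)v_n)-Ax_n|\le(\kappa/\delta)|v_n|.$$

It is trivial if $v_n=0$, and otherwise it holds for small $t$ by continuity.

(b) The bounds follow by induction from $h_n\le\psi(h_{n-1})$ and $\psi(\bar h)\le\bar h$. Moreover, $\lambda_{n+1}\theta_{n+1}=\lambda_nh_{n+1}^2/\delta\le\lambda_n(\delta+h_n)/\delta$.

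(c) We have $h_{m+i}\ge\psi^i(0)>0$ for $1\le i\le j$. Take $1<\ell<\lim_i\psi^i(0)$ and $c_0=\inf_{j\ge0}\prod_{i=1}^j(\psi^i(0)/\ell)$. □

### 3.2. General estimates on the method

From here to the end of Section 5 we assume (1.2) and write $\alpha_n=\varepsilon_n\lambda_n$ with $\varepsilon_n\ge0$. This covers Rule (V) and the case $\alpha_n\equiv0$. Put $b_n=Ay_n+\varepsilon_nFx_n$. Then $x_{n+1}=P_C(x_n-\lambda_nb_n)$, so that

$$\langle v_{n+1}+b_n,\,x_{n+1}-x\rangle\le0\quad\forall x\in C. \tag{3.2}$$

The next lemma is a perturbed discrete form of the fact that speed decreases along a monotone flow [5].

**Lemma 3.2.** *For $n\ge1$ we have $|v_{n+1}|\le|b_n|$ and*

$$|v_{n+1}-v_n|^2\le|v_n|^2-|v_{n+1}|^2+2|b_n|\,|b_n-b_{n-1}|. \tag{3.3}$$

*Proof.* Taking $x=x_n$ in (3.2) gives $\langle v_{n+1}+b_n,v_{n+1}\rangle\le0$, hence the first claim. At index $n-1$, with $x=x_{n+1}$, it gives $\langle v_n+b_{n-1},v_{n+1}\rangle\ge0$. Therefore

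$$2\langle v_{n+1}-v_n,v_{n+1}\rangle\le2|b_n-b_{n-1}|\,|b_n|.$$

The left side equals $|v_{n+1}-v_n|^2+|v_{n+1}|^2-|v_n|^2$. □

The energy estimate below follows the computations of [13, 15]. We retain the monotonicity term, which will replace boundedness assumptions on $A$.

**Lemma 3.3.** *Let $\varepsilon\in[0,\bar\varepsilon]$ and let $z$ solve the variational inequality for $A+\varepsilon F$ on $C$. Define*

$$G_n=\langle Az+\varepsilon Fz,x_n-z\rangle\ge0,\qquad E_n=|x_n-z|^2+\kappa r_n^2+2\lambda_n\theta_nG_{n-1}.$$

*If $n\ge1$ and $\varepsilon_{n-1}=\varepsilon_n=\varepsilon$, then*

$$\begin{aligned}E_{n+1}\le E_n&-\tfrac12\delta(1-\sigma)(p_n^2+r_{n+1}^2)\\&-2\lambda_n\langle Ay_n-Az,y_n-z\rangle-(1-\rho)\varepsilon\lambda_n|x_n-z|^2.\end{aligned} \tag{3.4}$$

*Proof.* By (3.2),

$$|x_{n+1}-z|^2\le|x_n-z|^2-|\dot x_{n+1}|^2+T_1+T_2-T_3,$$

where

$$T_1=2\lambda_n\langle b_n-b_{n-1},y_n-x_{n+1}\rangle,\quad T_2=2\lambda_n\langle b_{n-1},y_n-x_{n+1}\rangle,\quad T_3=2\lambda_n\langle b_n,y_n-z\rangle.$$

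From (2.2b) and $\lambda_n|\dot x_n|=\delta\lambda_{n-1}p_n\le\bar\nu p_n$ we get

$$\lambda_n|b_n-b_{n-1}|\le\kappa(p_n+r_n)+2\varepsilon\bar\nu p_n.$$

Use $2p_nr_{n+1}\le(\sqrt2+1)p_n^2+(\sqrt2-1)r_{n+1}^2$, $2r_nr_{n+1}\le r_n^2+r_{n+1}^2$ and $\kappa(\sqrt2+1)=\sigma\delta$. This gives

$$T_1\le(\sigma\delta+2\varepsilon\bar\nu)(p_n^2+r_{n+1}^2)+\kappa(r_n^2-r_{n+1}^2).$$

Since $y_n-x_{n+1}=(x_n-x_{n+1})+\theta_n(x_n-x_{n-1})$, two applications of (3.2) at index $n-1$ give $\langle v_n+b_{n-1},y_n-x_{n+1}\rangle\le0$. As $\lambda_nv_n=\delta(y_n-x_n)$, we obtain

$$T_2\le2\delta\langle y_n-x_n,x_{n+1}-y_n\rangle=\delta\big(|\dot x_{n+1}|^2-p_n^2-r_{n+1}^2\big).$$

Finally,

$$\frac{T_3}{2\lambda_n}=\langle Ay_n-Az,y_n-z\rangle+\varepsilon\langle Fx_n-Fz,y_n-z\rangle+(1+\theta_n)G_n-\theta_nG_{n-1},$$

and

$$2\langle Fx_n-Fz,y_n-z\rangle\ge2(1-\rho)|x_n-z|^2-4|x_n-z|p_n\ge(1-\rho)|x_n-z|^2-\frac{4p_n^2}{1-\rho}.$$

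Add these estimates, and use $\delta\le1$, Lemma 3.1(b) and $2\varepsilon\bar\nu+4\varepsilon\bar\nu/(1-\rho)\le\delta(1-\sigma)/2$. □

## 4. Convergence analysis

### 4.1. Line-search part of the method

The following lemma takes the place of a lower bound on the step-sizes.

**Lemma 4.1.** *Assume (2.5). Suppose that $\varepsilon_n$ is eventually constant, that $p_n+r_n\to0$, that $(b_n)$ is bounded, and that*

$$\Delta_n:=\sup\{|Ay_n(t)-Ay_{n-1}|:\ 0<t\le\bar h\lambda_{n-1}\}\to0.$$

*Then, for every $\mu>0$, the index $m(n)=\min\{m\ge n:|v_m|\le\mu\}$ is finite, and $|x_{m(n)}-x_n|\to0$ as $n\to\infty$.*

*Proof.* The hypotheses give $\dot x_n\to0$ and $b_n-b_{n-1}\to0$. By Lemma 3.2, some constant $M$ bounds both $|b_n|$ and $|v_n|$. Call an index $k$ *fast* if $|v_k|>\mu$.

(A) *At a large fast index, at most one trial is rejected.* For such an index, $\lambda_{k-1}\le|\dot x_k|/\mu$ is small, so all trials satisfy (2.2a). If the trial $t=h\lambda_{k-1}$ is rejected, then (3.1) gives

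$$|(\delta+h)v_k-v_{k-1}|\le\Delta_k':=\delta\bar h\Delta_k/\kappa. \tag{4.1}$$

If this held for both $h=\psi(h_{k-1})$ and $h=\gamma\psi(h_{k-1})$, subtraction would give $(1-\gamma)\sqrt\delta\,\mu\le2\Delta'_k$. This is false for large $k$. In particular, $h_k\ge\gamma\sqrt\delta$ at all large fast indices.

(B) *Backtracking is rare among consecutive fast indices.* There is $\eta\in(0,\delta)$ such that, for $h\geq 0$,

$$|h-(1-\delta)|\le\eta\ \Longrightarrow\ |\psi^j(\gamma h)-(1-\delta)|>\eta\quad\forall j\ge1. \tag{4.2}$$

Indeed, $\psi^j(\gamma h)\ge\psi^j(0)\ge1$ for all large $j$, and the finitely many remaining values of $j$ are handled by (2.5) and continuity.

Call $k$ a *turn* if $|v_k-v_{k-1}|>\eta\mu/2$. If a large fast backtracking index $k$ is not a turn, then (4.1) yields

$$|\psi(h_{k-1})-(1-\delta)|\le\eta/2+\Delta_k'/\mu\le\eta. \tag{4.3}$$

Let $k<k'$ be successive backtracking indices, both large and fast. By (A),

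$$\psi(h_{k'-1})=\psi^{k'-k}\big(\gamma\psi(h_{k-1})\big).$$

In view of (4.2), inequality (4.3) cannot hold at both indices. So at least one of them is a turn.

Now let $n$ be large, let $n\le k\le m$, and suppose that $k,\dots,m-1$ are all fast. Let $N_b$ and $N_t$ count the backtracking indices and the turns among them. We have just shown that $N_b\le2N_t+1$. Summing (3.3) gives

$$N_t(\eta\mu/2)^2\le M^2+2M(m-k)\sup_{j\ge n-1}|b_j-b_{j-1}|.$$

Hence $N_b\le K+\tau_n(m-k)$, where $K$ is a constant and $\tau_n\to0$, both independent of $k$ and $m$.

(C) *Conclusion.* The non-backtracking indices among $k,\dots,m-1$ form at most $N_b+1$ blocks. By Lemma 3.1(c) and (A), there is a constant $c_1>0$ such that, for large $n$,

$$\frac{\lambda_{m-1}}{\lambda_{k-1}}\ge c_0\,\ell^{m-k}\Big(\frac{c_0\gamma\sqrt\delta}{\ell}\Big)^{N_b}\ge c_1\ell^{(m-k)/2}. \tag{4.4}$$

Since the step-sizes are bounded, $m(n)$ is finite. Suppose that $m=m(n)>n$. Applying (4.4) with $m-1$ in place of $m$, and using that $m-1$ is fast, we find

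$$|x_m-x_n|\le|\dot x_m|+M\sum_{k=n+1}^{m-1}\lambda_{k-1}\le|\dot x_m|+K'\lambda_{m-2}\le|\dot x_m|+\frac{K'}{\mu}|\dot x_{m-1}|,$$

where $K'=M/(c_1(1-\ell^{-1/2}))$. The right side tends to $0$. □

### 4.2. Viscosity part of the method

For $\varepsilon>0$, let $z_\varepsilon$ be the solution of the variational inequality for $A+\varepsilon F$ on $C$, given by (F2).

**Lemma 4.2.** *Assume (2.5), and suppose that $\varepsilon_n=\varepsilon\in(0,\bar\varepsilon]$ for all large $n$. Then $\liminf_nR_n=0$.*

*Proof.* Put $z=z_\varepsilon$. By Lemma 3.3, $(E_n)$ is eventually nonincreasing, $(x_n)$ and $(y_n)$ are bounded, $p_n+r_n\to0$, and

$$\sum_n\lambda_n\langle Ay_n-Az,y_n-z\rangle<\infty,\qquad\sum_n\lambda_n|x_n-z|^2<\infty. \tag{4.5}$$

We first show that $(x_n)$ converges strongly.

If $\sum_n\lambda_n=\infty$, then a subsequence of $(x_n)$ converges strongly to $z$. Since $\dot x_n\to0$, $r_n\to0$ and $(\lambda_n\theta_n)$ is bounded, $E_n\to0$ along this subsequence. Hence $E_n\to0$ and $x_n\to z$.

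If $\sum_n\lambda_n<\infty$, we use an estimate familiar from evolution equations governed by monotone operators whose domain has interior points [5]. By continuity, $|A|\le M$ on some closed ball of center $z$ and radius $d>0$. For $|e|\le1$ and $y\in H$, monotonicity between $y$ and $z+de$ gives

$$d\langle Ay,e\rangle\le\langle Ay,y-z\rangle+M(|y-z|+d).$$

Taking the supremum over $e$, we obtain

$$d\,|Ay|\le\langle Ay-Az,y-z\rangle+M(2|y-z|+d).$$

With (4.5), this yields $\sum_n\lambda_n|Ay_n|<\infty$. Since $|\dot x_{n+1}|\le\lambda_n|b_n|$ and $(Fx_n)$ is bounded, $(x_n)$ has finite length and converges.

In both cases $x_n\to\bar x$ for some $\bar x\in C$. Then $y_n\to\bar x$, and $y_n(t)\to\bar x$ uniformly for $0<t\le\bar h\lambda_{n-1}$. Continuity of $A$ at the single point $\bar x$ shows that $(b_n)$ is bounded and $\Delta_n\to0$. Lemma 4.1 gives $\liminf_n|v_n|=0$, while $(1+|Ay_n|)r_{n+1}\to0$. □

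The last lemma is the classical convergence of the Browder–Tikhonov path [6]. We recall its short proof.

**Lemma 4.3.** *We have $z_\varepsilon\to x_*$ strongly as $\varepsilon\downarrow0$.*

*Proof.* Since $\langle Az_\varepsilon,z_\varepsilon-x_*\rangle\ge\langle Ax_*,z_\varepsilon-x_*\rangle\ge0$, the definition of $z_\varepsilon$ gives $\langle Fz_\varepsilon,z_\varepsilon-x_*\rangle\le0$. Hence

$$(1-\rho)|z_\varepsilon-x_*|^2\le\langle Fx_*,x_*-z_\varepsilon\rangle, \tag{4.6}$$

and $(z_\varepsilon)$ is bounded. For $x\in C$ we have $\langle Ax,z_\varepsilon-x\rangle\le\varepsilon\langle Fz_\varepsilon,x-z_\varepsilon\rangle\to0$. By (F1), all weak cluster points as $\varepsilon\downarrow0$ lie in $S$. Now (2.1) and (4.6) give the result. □

## 5. Proofs of Theorems 2.1 and 2.2

### 5.1. Proof of Theorem 2.1

The algorithm is well defined by Lemma 3.1(a) and because $\alpha_n\le\bar\varepsilon\bar\nu<1$. By Lemma 4.2, the sequence $(\varepsilon_n)$ cannot be eventually constant. So the test $R_n\le\varepsilon_n^2$ is met at infinitely many indices $n_1<n_2<\cdots$, and $\varepsilon_n\to0$.

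Let $n=n_k$, $\varepsilon=\varepsilon_n$, $z=z_\varepsilon$ and $D=|x_{n+1}-z|$. Combine (3.2) for $x=z$ with $\langle Az+\varepsilon Fz,x_{n+1}-z\rangle\ge0$. Using the monotonicity of $A$ and the test, we get

$$\varepsilon\langle Fx_n-Fz,x_{n+1}-z\rangle\le|v_{n+1}|D+\langle Ay_n-Az,y_n-x_{n+1}\rangle\le\varepsilon^2(D+1+|Az|).$$

Since $|\dot x_{n+1}|\le\bar\nu\varepsilon^2$, it follows that

$$(1-\rho)D^2\le2\bar\nu\varepsilon^2D+\varepsilon(D+1+|Az|).$$

By Lemma 4.3 and continuity, $z\to x_*$ and $Az\to Ax_*$ as $k\to\infty$. Thus $D\to0$ and $x_{n_k+1}\to x_*$. As $\dot x_{n_k+1}\to0$, we also have $y_{n_k+1}\to x_*$, and so $b_{n_k+1}\to Ax_*$. Since $x_*=P_C(x_*-\lambda Ax_*)$ for every $\lambda>0$,

$$|x_{n_k+2}-x_*|\le|x_{n_k+1}-x_*|+\bar\nu\,|b_{n_k+1}-Ax_*|\to0.$$

The parameter $\varepsilon_n$ is constant for $n_k+1\le n\le n_{k+1}$. Let $z^k$ be the corresponding regularized solution and $E_n^k$ the corresponding energy. We have $z^k\to x_*$, and the limits just obtained show that $E^k_{n_k+2}\to0$. By Lemma 3.3,

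$$|x_n-z^k|^2\le E^k_{n_k+2}\qquad(n_k+2\le n\le n_{k+1}+1).$$

These ranges cover all large $n$. Hence $x_n\to x_*$. □

### 5.2. Proof of Theorem 2.2(i)

Lemma 3.3, with $\varepsilon=0$ and $z\in S$, shows that $(E_n)$ converges, $(x_n)$ is bounded and $p_n+r_n\to0$. A mapping that is uniformly continuous on a ball is bounded on it, so $(Ay_n)$ is bounded. For $0<t\le\bar h\lambda_{n-1}$ we have

$$|y_n(t)-y_{n-1}|\le r_n+(\bar h/\delta)|\dot x_n|\to0,$$

so $\Delta_n\to0$. Thus Lemma 4.1 applies.

Fix $x\in C$ and $\mu>0$, and let $m=m(n)$. By monotonicity and (3.2),

$$\langle Ax,y_{m-1}-x\rangle\le\langle Ay_{m-1},y_{m-1}-x\rangle\le\mu|x_m-x|+|Ay_{m-1}|\,r_m.$$

Since $y_{m(n)-1}-x_n\to0$ and $\mu$ is arbitrary,

$$\limsup_n\,\langle Ax,x_n-x\rangle\le0\quad\forall x\in C. \tag{5.1}$$

By (F1), every weak cluster point of $(x_n)$ belongs to $S$. Taking $x=z\in S$ in (5.1) gives $G_n\to0$. Hence $|x_n-z|^2$ has the same limit as $E_n$, and (F3) completes the proof. □

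### 5.3. Proof of Theorem 2.2(ii)

Suppose that $\psi^j(\gamma(1-\delta))=1-\delta$ for some $j\ge1$. Then $1-\delta\ge\sqrt\delta$, so $1-\delta>1/2>\kappa/\delta$. Let $(h_n)$ run periodically through the values $\psi^i(\gamma(1-\delta))$, $i=0,\dots,j-1$. They increase with $i$ and lie in $(0,1-\delta)$.

For a small $\tau>0$, put $\lambda_{-3}=\tau$ and $x_{-3}=y_{-3}=1$. For $n\ge-2$ define

$$\lambda_n=h_n\lambda_{n-1},\qquad x_n=x_{n-1}-\lambda_{n-1}y_{n-1},\qquad y_n=x_n-(\lambda_n/\delta)y_{n-1}.$$

These are the recursions of the algorithm for $A=I$, with prescribed step-sizes. Since $\sum_n\lambda_n=O(\tau)$, induction gives $x_n=1+O(\tau)$ and $y_n=1+O(\tau)$, uniformly in $n$. For small $\tau$, the sequence $(x_n)$ therefore has a nonzero limit. As in (3.1),

$$y_n(h\lambda_{n-1})-y_{n-1}=\frac{\lambda_{n-1}}\delta\big(y_{n-2}-(\delta+h)y_{n-1}\big)\qquad(n\ge-1).$$

Because $\max_n(\delta+h_n)<1$, the sequence $(y_n)_{n\ge-2}$ is strictly increasing for small $\tau$.

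For $n\ge0$, the prescribed step is the first trial unless $\psi(h_{n-1})=1-\delta$. In that case it is the second trial, and the first trial point is

$$w_n=y_{n-1}-(\lambda_{n-1}/\delta)(y_{n-1}-y_{n-2})\in(y_{n-2},y_{n-1}).$$

For each such $n$, let $A$ equal $y_{n-2}$ on $[y_{n-2},w_n]$, and let it be affine on $[w_n,y_{n-1}]$ with $Ay_{n-1}=y_{n-1}$. Elsewhere put $Ax=x$. Then $A$ is continuous and nondecreasing, its only zero is $0$, and $Ay_n=y_n$ for all $n\ge-2$.

The prescribed steps satisfy (2.2) if $\tau\le\min\{\kappa,\bar\nu\}$. At $w_n$, test (2.2b) reduces to $1-\delta\le\kappa/\delta$, which is false. So Algorithm 2.1 generates exactly the sequence $(x_n)$. □

## 6. Proofs of Theorems 2.3 and 2.4

### 6.1. Proof of Theorem 2.3

We first run the method on a skew linear mapping, with steps so short that the rotation is never damped out. We then add a convex potential that vanishes on this orbit and forces the line search to choose these steps.

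It suffices to work in one separable infinite-dimensional space, since the mapping can be extended by the identity on an orthogonal complement. Take the complex $L^2$ space of Lebesgue measure on $(0,1)$ plus a unit mass at $1$, regarded as a real Hilbert space. Denote the variable by $\xi$. Let $\Pi$ be multiplication by the indicator of $(0,1)$, and put

$$(Jx)(\xi)=-i\xi\,x(\xi).$$

The operator $J$ is skew and injective, and has norm $1$.

**(A) A reference orbit.** Let $N$ be a large integer and $\Lambda_n=1/(n+N)$. Run the method with the mapping $J$ from $x_0\equiv1$, replacing its acceptance test by $t\le\Lambda_n$. For (M1), take $\lambda_{-2}=\lambda_{-1}=\Lambda_0$, $y_{-1}=x_0$ and $x_{-1}=x_0+\lambda_{-1}Jx_0$. Then

$$\gamma\Lambda_n\le\lambda_n\le\Lambda_n. \tag{6.1}$$

This is clear after a rejection, and rejections occur at every iteration of (M2) and (M3) if $\Lambda_0<\bar\nu$. For (M1) without rejection, it follows by induction from $\psi\ge1$.

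Below, $O(\cdot)$ is uniform in $\xi$, with constants depending only on $\gamma$. Put $t_n=\sum_{k=0}^{n-1}\lambda_k$. We claim that, for large $N$, we have $1/2\le|x_n(\xi)|\le2$ and

$$y_n(t)=(1+it\xi)x_n+O(\Lambda_n^3)\quad\text{for every trial } t, \tag{6.2a}$$

$$x_{n+1}=(1+i\lambda_n\xi-\lambda_n^2\xi^2)x_n+O(\Lambda_n^3). \tag{6.2b}$$

Suppose that the pointwise bounds hold up to index $n$.

- For (M2), both formulas hold without error terms.
- For (M3), the first is exact. The second holds because the coefficient of $Jy_n$ in the update is $\lambda_n|Jx_n|^2/(|Jx_n|^2+\lambda_n^2|J^2x_n|^2)=\lambda_n+O(\Lambda_n^3)$.
- For (M1), we have $y_n(t)=x_n+it\xi y_{n-1}$ with $t=O(\Lambda_n)$. The differences $d_k=x_k-y_{k-1}$ satisfy $d_0=0$ and $d_{k+1}=i\lambda_k\xi(d_k+i\lambda_k\xi y_{k-1})$. Induction gives $|d_k(\xi)|\le4\Lambda_k^2$ for $k\le n$, and (6.2) follows.

By (6.2b),

$$x_{n+1}=e^{i\lambda_n\xi}x_n+O(\Lambda_n^2). \tag{6.3}$$

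Summing, we get $x_{n+1}=e^{it_{n+1}\xi}+O(1/N)$, which closes the induction.

Formula (6.3) also shows that $e^{-it_n\xi}x_n$ converges uniformly to a function $g$ with $|g|\ge1/2$. By (6.1), $t_n\to\infty$ and $t_{n+1}-t_n\to0$. The Riemann–Lebesgue lemma gives $\Pi x_n\rightharpoonup0$, while $x_n(1)-e^{it_n}g(1)\to0$. So the weak cluster points of $(x_n)$ form a circle of radius $|g(1)|$ centered at $0$.

**(B) Separation of the rejected points.** Call *orbit points* all the $x_m$ and $y_m$ with $m\ge0$. Fix an iteration $n$ at which some trial is rejected. Write $\Lambda=\Lambda_n$ and $T=\lambda_n/\gamma$. Then $T$ is the smallest rejected trial, and $\Lambda<T\le\Lambda/\gamma$. Define

$$a=(1+\gamma/2)T,\qquad e_n=\Pi\big((1+ia\xi)x_n\big),\qquad I_j=\int_0^1\xi^j|x_n(\xi)|^2\,d\xi.$$

We have $I_0\ge1/4$ and $1/12\le I_2\le4/3$. For real $s$ and $\zeta$,

$$\langle e_n,(1+is\xi+\zeta\xi^2)x_n\rangle=I_0+I_2(\zeta+as). \tag{6.4}$$

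By (6.2a), every point $w$ rejected at iteration $n$ satisfies

$$\langle e_n,w\rangle\ge I_0+I_2aT-O(\Lambda^3). \tag{6.5}$$

We now bound $\langle e_n,p\rangle$ for an orbit point $p$, written as $x_m$ or $y_{m-1}$. Put $s=t_m-t_n$. If $|s|\le1$, then (6.1) shows that $e^{-1/\gamma}\le\Lambda_k/\Lambda\le e^{1/\gamma}$ for all $k$ between $m$ and $n$.

*Distant points.* Let $m\ne n$. By (6.2) and (6.3), $p$ differs from $e^{is\xi}x_n$ by $O(\sum_k\Lambda_k^2)$, where $\min\{m,n\}\le k<\max\{m,n\}$. This error is always $O(1/N)$, and it is $O(\Lambda|s|)$ if $|s|\le1$. Since

$$\int_0^1(1-\cos s\xi)\,d\xi=1-\frac{\sin s}{s}\ge\frac{\min\{1,s^2\}}7,$$

we have

$$\langle e_n,e^{is\xi}x_n\rangle=\int_0^1|x_n|^2(\cos s\xi+a\xi\sin s\xi)\,d\xi\le I_0-\frac{\min\{1,s^2\}}{28}+O(\Lambda\min\{1,|s|\}).$$

Hence there is $K$, depending only on $\gamma$, such that for large $N$

$$|s|\ge K\Lambda\ \Longrightarrow\ \langle e_n,p\rangle\le I_0. \tag{6.6}$$

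*Nearby points.* Let $|s|<K\Lambda$, with $N\ge K$. Then $|m-n|=O(1)$, so all step-sizes appearing below are at most $T+O(\Lambda^2)$. The factor in (6.2b) equals $\exp(i\lambda_n\xi-\lambda_n^2\xi^2/2)+O(\Lambda_n^3)$. Therefore

$$x_m=(1+is\xi+\zeta_m\xi^2)x_n+O(\Lambda^3),$$

where

$$2\zeta_m=-s^2-\sum_{k=n}^{m-1}\lambda_k^2\quad(m\ge n),\qquad 2\zeta_m=-s^2+\sum_{k=m}^{n-1}\lambda_k^2\le0\quad(m\le n).$$

Also, $y_{m-1}=x_m+\lambda_{m-1}^2\xi^2x_n+O(\Lambda^3)$ for $m\ge1$. By (6.4),

$$\langle e_n,p\rangle\le I_0+I_2V+O(\Lambda^3),\qquad V=\zeta_m+\lambda_{m-1}^2+as,$$

where the term $\lambda_{m-1}^2$ is omitted if $m=0$. There are three cases.

- If $m\le n$, then $V\le T^2+O(\Lambda^3)=aT-\tfrac\gamma2T^2+O(\Lambda^3)$.
- If $m=n+1$, then $V=a\gamma T\le aT-(1-\gamma)T^2$.
- If $m\ge n+2$, then
$$V\le as-\frac{s^2}2+\frac{\lambda_{m-1}^2-\lambda_n^2}2\le\frac{a^2+(1-\gamma^2)T^2}2+O(\Lambda^3)=aT-\frac{3\gamma^2}8T^2+O(\Lambda^3).$$

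Compare these bounds and (6.6) with (6.5). If $N$ is large enough, independently of $n$, there is $\beta_n\ge1/4$ such that

$$\langle e_n,p\rangle\le\beta_n<\langle e_n,w\rangle \tag{6.7}$$

for every orbit point $p$ and every point $w$ rejected at iteration $n$. By (A), the sequence $(e_n)$ is bounded and weakly null.

**(C) The mapping.** Let $\chi:\mathbb R\to\mathbb R$ be convex and of class $C^\infty$, zero on $(-\infty,0]$ and positive elsewhere. For constants $M_n>0$, put

$$\Phi(x)=\sum_nM_n\,\chi(\langle e_n,x\rangle-\beta_n),\qquad A=J+\nabla\Phi,$$

where the sum runs over the iterations with a rejection. Such sums are a standard source of convex functions that are unbounded on bounded sets [4].

Since $(e_n)$ is bounded and weakly null and $\beta_n\ge1/4$, every point has a neighborhood on which only finitely many terms are nonzero. So $\Phi$ is convex and of class $C^\infty$, and $A$ is monotone and of class $C^\infty$. By (6.7), $\Phi$ and $\nabla\Phi$ vanish at $0$ and at all orbit points. If $Ax=0$, then $0=\langle\nabla\Phi(x),x\rangle\ge\Phi(x)\geq0$. Thus $\nabla\Phi(x)=0$, $Jx=0$ and $x=0$. Hence $S=\{0\}$.

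Let $p=y_{n-1}$ for (M1), and $p=x_n$ for (M2) and (M3). Only finitely many points $w=y_n(t)$ are rejected at iteration $n$. By (6.7), we can choose $M_n$ so large that $t\Phi(w)>|w-p|^2$ for all of them. Then

$$t\langle Aw-Ap,w-p\rangle=t\langle\nabla\Phi(w),w-p\rangle\ge t\Phi(w)>|w-p|^2.$$

So $w$ fails the true test of (M1) or (M2). For (M3), we have $w-p=-tAx_n$, and the inequality gives $\langle Aw,Ax_n\rangle<0$. So $w$ fails that test too.

Finally, $A=J$ on the orbit. Hence $\lambda_n$ passes the tests of (M1) and (M2) for large $N$. It passes the test of (M3) because $\langle Jy_n,Jx_n\rangle=|Jx_n|^2$. By induction, the true method applied to $A$ generates the reference orbit. □

### 6.2. Proof of Theorem 2.4

We take $C=C_1\times C_2\subset\mathbb R^2\times\mathbb R^2$, with $A=(A_1,A_2)$ and $Q=(Q_1,Q_2)$ acting separately on the two factors. The first factor will keep $\lambda_n$ comparable to $\alpha_n$, and this will hold the second factor at a wrong vertex.

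Put $\lambda_{-2}=\lambda_{-1}=\bar\nu$, $\Lambda_n=\bar\nu\alpha_n$, $c=c_0\gamma/4$ and $\Theta=2/\delta$.

**(A) Step-sizes.** Suppose that at each iteration $k\le n$,

$$\text{trials } t\le\Lambda_k/4 \text{ are accepted and trials } t>\Lambda_k \text{ are rejected.} \tag{6.8}$$

Let $m\le n$ be the last backtracking index, or $m=-1$ if there is none. Since $(\Lambda_k)$ is nonincreasing, $\lambda_m\ge\gamma\Lambda_n/4$. Lemma 3.1 then gives

$$c\Lambda_n\le\lambda_n\le\Lambda_n,\qquad c\alpha_n\le\theta_n\le\Theta. \tag{6.9}$$

**(B) The second factor.** Let $C_2$ be the triangle with vertices $0$, $u=(1,0)$ and $w=(-1,1)$. Take

$$Q_2\equiv u,\qquad A_2\equiv a:=\bar\nu^{-1}(1/c,\ 1/c-1),$$

and let all initial points be $0$ in this factor. Under (6.9),

$$\langle\alpha_nu-\lambda_na,u\rangle=\alpha_n-\frac{\lambda_n}{c\bar\nu}\le0,\qquad\langle\alpha_nu-\lambda_na,w\rangle=-\alpha_n+\frac{\lambda_n}{\bar\nu}\le0.$$

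So the second component stays at $0$ and contributes nothing to (2.2b). However, $\langle a,w\rangle<0$, so no point with second component $0$ belongs to $S$.

**(C) The first factor.** It remains to enforce (6.8). We use a rapidly decreasing sequence $1/4\ge s_{-2}>s_{-1}>\cdots\to0$. Each requirement imposed below asks that some $s_j$ be small in terms of the data and of its predecessors. Only finitely many requirements concern a given $j$, so they can all be met recursively.

For $n\ge-1$ put

$$m_n=\sqrt{s_{n-1}},\qquad z_n=\sum_{j\ge n}m_j(s_j-s_{j+1}),\qquad X_n=(s_n,z_n).$$

Then $0\le z_n\le s_n/2$. The points $X_n$ are the vertices of a convex broken line, whose edge $[X_{n+1},X_n]$ has slope $m_n$. Let $C_1$ be their closed convex hull. It is compact and contains $0$. For $m\in[m_{n+1},m_n]$, the vector $(m,-1)$ is an outer normal to $C_1$ at $X_{n+1}$. Take $Q_1\equiv0$.

Put $k_n=2\kappa/\Lambda_n$. Let $k(r)=k_n$ for $r\in(\Theta s_{n-1},\Theta s_{n-2}]$, $n\ge0$, and let $k(r)=0$ for $r>\Theta s_{-2}$. Define

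$$\phi(s)=-\int_0^{\max\{-s,0\}}k(r)\,dr,\qquad A_1(s,z)=(\phi(s),1).$$

The right derivative $\omega'(r)$ tends to infinity as $r\downarrow0$. Taking each $s_{n-2}$ small, we may assume that $k\le\omega'$. Then $\phi$ is nondecreasing, and concavity gives $|\phi(s)-\phi(s')|\le\omega(|s-s'|)$. So $A$ is monotone and has the required modulus, and $S\ne\emptyset$ by (F2).

From now on, $x_n$ and $y_n$ denote first components. Take $x_{-1}=X_{-1}$, $x_0=X_0$ and $y_{-1}=(-s_{-2},0)$, and put $\alpha_{-1}=1$. We prove by induction on $n\ge0$ that (6.8) holds before iteration $n$, that $x_{n-1}=X_{n-1}$ and $x_n=X_n$, and that

$$y_{n-1}=(-\eta_{n-1},\zeta_{n-1}),\qquad\tfrac c2\alpha_{n-1}s_{n-2}\le\eta_{n-1}\le\Theta s_{n-2},\qquad|\zeta_{n-1}|\le\eta_{n-1}. \tag{6.10}$$

This is true for $n=0$. Assume it for some $n$.

*The line search.* Every trial point is of the form $X_n+\theta(X_n-X_{n-1})$ with $0<\theta\le\Theta$. Its norm is at most $2\Theta s_{n-1}$, and $|\phi|\le\omega(\Theta s_{n-1})$ at its first coordinate. On the other hand, $\eta_{n-1}\le|y_{n-1}|\le\sqrt2\,\eta_{n-1}$ and

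$$|\phi(-\eta_{n-1})+k_n\eta_{n-1}|\le\omega(\Theta s_{n-1})+k_n\Theta s_{n-1}. \tag{6.11}$$

The lower bound for $\eta_{n-1}$ in (6.10) does not involve $s_{n-1}$. So, if $s_{n-1}$ is small, every trial satisfies

$$\frac{k_n}2\le\frac{|A_1y_n(t)-A_1y_{n-1}|}{|y_n(t)-y_{n-1}|}\le2k_n.$$

This gives (6.8) at iteration $n$, and hence (6.9).

*The reflected point.* We have $\eta_n=\theta_ns_{n-1}-(1+\theta_n)s_n$. If $s_n$ is small, then (6.9) gives

$$\tfrac12\theta_ns_{n-1}\le\eta_n\le\theta_ns_{n-1},\qquad|\zeta_n|\le\max\{z_n,\theta_nz_{n-1}\}\le\tfrac12\theta_ns_{n-1}.$$

So (6.10) holds at index $n+1$.

*The projection.* Put $f=-\phi(-\eta_n)$. By (6.11) at index $n+1$, if $s_n$ is small, then $f/s_{n-1}$ lies between two positive constants that depend only on $n$ and the data. Consider

$$(1-\alpha_n)X_n-\lambda_nA_1y_n-X_{n+1}=\lambda_n(f,-1)+\big((1-\alpha_n)X_n-X_{n+1}\big).$$

The last term has norm at most $2s_n$, and $\lambda_n\ge c\Lambda_n$. If $s_n$ is small, the whole vector is therefore a positive multiple of some $(m,-1)$ with $f/2\le m\le2f$. We have $2f\le\sqrt{s_{n-1}}=m_n$ if $s_{n-1}$ is small, and $f/2\ge\sqrt{s_n}=m_{n+1}$ if $s_n$ is small. So the vector is normal to $C_1$ at $X_{n+1}$, which means that $x_{n+1}=X_{n+1}$. This closes the induction.

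The full iterates are $(X_n,0)$. They converge to the origin of $\mathbb R^4$, which is not in $S$ by (B). □
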